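# Pinning the Payoffs of Any Number of Selfish Opponents in the Finitely Iterated Public Goods Game with Observation Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Hao, Rong and Zhou found that a zero-determinant player can pin the total payoff of her opponents in the $N$-player public goods game only if the multiplication factor is at most $N/(N-2)$. They asked whether payoffs can still be controlled when observations are private and noisy. This paper considers one player who commits to a strategy against selfish opponents, in a game with a known and sufficiently large number of rounds. Observations are private and are wrong independently, with any fixed probability in $(0,1/2)$. There are no side payments, public signals or messages. For every group size and every multiplication factor $1<r<N$, we prove that: (i) she can pin the expected payoffs of all $N$ players exactly, at any interior feasible point that gives each opponent more than mutual defection; (ii) she can make all opponents contribute almost always, while earning nearly the most that is compatible with their option to defect. The opponents' behavior is the only one that survives iterated elimination of strictly dominated strategies. Statement (i) extends to all two-action games in which defection is strictly dominant for the opponents and her action affects each of them under mutual defection. For $r>N/(N-2)$, neither the selfishness of the opponents nor the last round can be dropped.

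## I. Introduction

How much can one individual dictate in a long relationship? Press and Dyson [1] showed that in the iterated Prisoner's Dilemma a zero-determinant (ZD) strategy can fix the payoff of the opponent or extort him. Pan, Hao, Rong and Zhou [2] carried this idea to the iterated public goods game (IPGG). They found that pinning disappears once the multiplication factor $r$ exceeds $N/(N-2)$, and suggested that a large group or a large $r$ protects against a manipulator.

Other work points the same way. In large groups, ZD pinning needs an alliance comprising a fixed fraction of the players [3]. A single memory-one player can enforce cooperation, in the sense of Ref. [4], only if $r>N/2$. For one relation enforced against an arbitrary opponent, elaborate strategies achieve no more than simple ones [5]. ZD strategies have also been formulated with noisy observations [6,7], but the limit on group size remains.

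This limit comes from asking for a guarantee against all opponents, including those who act against their own interest. Extortion, however, pays only when its victims adapt. We therefore take up the two questions of Ref. [2], control of a large group and control under private monitoring, for opponents who maximize their own payoffs. Three difficulties arise together. One player's contribution is worth only $r/N$ to each of the others. The opponents face a dilemma among themselves and may settle on an equilibrium that ignores her. Finally, with private errors no event in the history is common knowledge, so there is no shared signal on which they could act.

Folk theorems for private monitoring [8–12] construct some cooperative equilibrium of the infinite game, while mutual defection remains another. The idea that one committed individual can move a whole group is due to Chou and Geanakoplos [13]. In finite games, cooperation can be supported by deposits [14]. In the perfectly observed Prisoner's Dilemma, small final fines can even make it the unique subgame-perfect outcome [15]. We know of no earlier result in which one ordinary player selects a unique outcome for a large group under private monitoring.

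We show that she can, for any $N$ and any rate of independent errors in $(0,1/2)$, provided that she can commit and the game has a known, distant last round. Several tools are borrowed:

- making a player indifferent to his own action [8,9,16];
- a calendar of permitted actions [10];
- review blocks under independent errors [11];
- steering a vector of promised payoffs by half-spaces [17,18];
- small fines that drive iterated dominance [19];
- testing an observer with a randomized action [20].

The new step is a way to give orders without common knowledge. The controlling player adds more noise to her own moves than the observations do, and rewards each opponent for copying what he has just seen. She then rewards him for following the majority of his own copies. Neither decision depends on his beliefs about the history or about the other opponents, yet together they carry out her order with high probability.

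## II. Pinning Strategies in Multi-Player Games

Consider $N\ge2$ players, each of whom cooperates ($1$) or defects ($0$) in each round. A profile $a\in\{0,1\}^N$ yields the payoff vector $u(a)\in\mathbb R^N$. Let $U$ be the convex hull of these vectors, and let $\mathbf 0$ denote mutual defection. Player 1 is the controlling player, and $j=2,\dots,N$ are her opponents. We assume:

**(A1)** Defection is strictly dominant for each opponent: $u_j(0,a_{-j})>u_j(1,a_{-j})$ for all $a_{-j}$.

**(A2)** The vector $d=u(1,0,\dots,0)-u(\mathbf 0)$ has $d_j\neq0$ for each opponent $j$.

The game lasts $T$ rounds. After each round, every player privately receives a *report* of every other player's action. Each report is flipped with probability $\varepsilon\in(0,1/2)$, independently of everything else. Nothing more is observed during the game.

Player 1 commits to a randomized strategy, and each opponent maximizes his expected total payoff. This defines a finite game among the opponents. As usual, a pure strategy is written as a function of the player's past reports, which also determine his own past actions. Every sequence of reports has positive probability, whatever is played.

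**Theorem.** *Assume (A1) and (A2), and fix $\varepsilon\in(0,1/2)$. Let $v$ be an interior point of $U\subset\mathbb R^N$ with $v_j>u_j(\mathbf 0)$ for all $j\ge2$. For every sufficiently large $T$, player 1 has a strategy such that:*

*(a) iterated elimination of strictly dominated strategies leaves each opponent exactly one strategy;*

*(b) under these strategies, the vector of expected payoffs per round is exactly $v$.*

By (a), the opponents have a unique Nash equilibrium and a unique correlated equilibrium.

In a social dilemma, where $u_j(0,a_{-j})\ge u_j(\mathbf 0)$ for all $a_{-j}$, an opponent secures $u_j(\mathbf 0)$ by always defecting. Every equilibrium payoff against every strategy of player 1 then lies in $U$ and satisfies $v_j\ge u_j(\mathbf 0)$. For such games the theorem covers the whole interior of the possible region.

The rest of this section is the proof. Norms are Euclidean, $e_i$ are the coordinate vectors, and constants do not depend on $T$.

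### Step 1. A calendar

A *calendar* is a list of profiles $c=(c^1,\dots,c^p)$. An *order* is a list $b=(b^1,\dots,b^p)$ with $b^s\le c^s$ in every coordinate. Write $\bar u(b)=p^{-1}\sum_s u(b^s)$. We claim that there is a calendar with

$$
\bar u_j(c)>v_j\quad(j\ge2),\qquad v\in\operatorname{int}\operatorname{conv}\{\bar u(b):b\text{ an order}\}.\tag{1}
$$

For small $\tau>0$, the point $v^+=v+\tau(v-u(\mathbf 0))$ lies in $U$ and has $v_j^+>v_j$ for $j\geq2$. Choose a rational $\delta\in(0,1)$ so small that $(1-\delta)v_j^++\delta u_j(1,\dots,1)>v_j$ for these $j$. Let a fraction $\delta$ of the calendar consist of the profile $(1,\dots,1)$. Choose the rest so that its average payoff $\tilde v$ is close to $v^+$. This gives the first part of Eq. (1).

The convex hull in Eq. (1) contains $(1-\delta)[u(\mathbf 0),\tilde v]+\delta U$, and the segment $[u(\mathbf 0),\tilde v]$ passes within $|\tilde v-v^+|$ of $v$. Since $v$ is interior to $U$, the second part follows when $\tilde v$ is close enough to $v^+$.

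### Step 2. Equalizing plans

A *plan* consists of an order $b$ and functions $g^s:\{0,1\}^N\to\mathbb R^N$, $s=1,\dots,p$, with two properties:

**(P1)** For each opponent $j$, $g_j^s$ is independent of $a_j$ if $c_j^s=1$, and nonincreasing in $a_j$ if $c_j^s=0$.

**(P2)** $p^{-1}\sum_s g^s(b^s)=v$.

For every unit vector $\lambda$ we construct a plan such that

$$
\lambda\cdot\big(g^s(a)-u(a)\big)<0\quad\text{for all }s\text{ and all }a\text{ with }a_1=b_1^s.\tag{2}
$$

***Case 1.*** If $\lambda\ne\pm e_j$ for every opponent $j$, use Eq. (1) to choose $b$ with $\lambda\cdot\bar u(b)>\lambda\cdot v$.

***Case 2.*** If $\lambda=-e_j$ for an opponent $j$, take $b^s=\mathbf 0$ for all $s$.

***Case 3.*** If $\lambda=e_j$ for an opponent $j$, take $b=c$.

In each case $\lambda\cdot(v-\bar u(b))<0$. For a large constant $\Lambda$, put

$$
g_i^s(a)=u_i(b^s)+v_i-\bar u_i(b)-\Lambda\operatorname{sgn}(\lambda_i)\,\mathbb 1[a_{-i}\ne b^s_{-i}],\qquad i=1,\dots,N.
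$$

In Case 3, subtract a further $\Lambda a_j(1-c_j^s)$ from $g_j^s$. Properties (P1) and (P2) are immediate.

At $a=b^s$, the left side of Eq. (2) equals $\lambda\cdot(v-\bar u(b))<0$. If $a_{-i}\ne b_{-i}^s$ for some $i$ with $\lambda_i\ne0$, it is negative for large $\Lambda$. The only remaining possibility is that $\lambda=\pm e_j$ for an opponent $j$, and $a$ differs from $b^s$ in coordinate $j$ alone. Then Eq. (2) holds for the following reasons.

- In Case 2, (A1) gives $u_j(a)<u_j(b^s)$.
- In Case 3 with $c_j^s=1$, (A1) gives $u_j(a)>u_j(b^s)$.
- In Case 3 with $c_j^s=0$, the additional term contributes $-\Lambda$.

A plan that works for $\lambda$ also works in a neighborhood of $\lambda$. By compactness of the sphere, there are finitely many plans and a constant $\gamma>0$ such that every unit $\lambda$ has a plan with

$$
\lambda\cdot\big(g^s(a)-u(a)\big)\le-8\gamma\quad\text{whenever }a_1=b_1^s.\tag{3}
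$$

Decrease $\gamma$ so that the hull in Eq. (1) contains the ball of radius $3\gamma$ about $v$. Let $\Gamma$ bound all the vectors $u(a)$ and $g^s(a)$ in norm.

### Step 3. Giving an order

Fix $\varphi\in(\varepsilon,1/2)$ and an odd integer $k$, and put $h=(N-1)pk$. A *block* has $h+1$ opening rounds followed by $\ell\ge h+1$ *work rounds*, where $p$ divides $\ell$. The work rounds pass cyclically through the positions $s=1,\dots,p$. The first $h$ rounds are divided into sets $I_{j,s}$ of $k$ rounds, one for each opponent and position.

Player 1 chooses an order $b$ at the start of the block. In each round of $I_{j,s}$ she plays $b_j^s$, flipped with probability $\varphi$ by a fresh private coin. She defects in round $h+1$, and plays $b_1^s$ in the work rounds of position $s$. Her actions in a block thus do not depend on the reports she receives in it.

The following behavior of opponent $j$ is called *the rule*.

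- In round 1 of the block, defect.
- In rounds $2,\dots,h+1$, copy your report of player 1's previous action.
- In a work round of position $s$, play $\mu_j^s$. Here $\mu_j^s=0$ if $c_j^s=0$. Otherwise $\mu_j^s$ is the majority of your own actions in the rounds $t+1$ with $t\in I_{j,s}$.

Under the rule, each copy differs from the intended bit independently, with probability $\varphi(1-\varepsilon)+\varepsilon(1-\varphi)<1/2$. Fix $k$ so large that, with probability at least $1-\gamma/(2\Gamma)$, we have $\mu_j^s=b_j^s$ for all $j$ and $s$.

Let $\mathbf a=(a_{i,t})$ be the array of actions in the block. The number of *faults* of opponent $j$ is

$$
F_j(\mathbf a)=a_{j,1}+\sum_{t=1}^{h}\mathbb 1[a_{j,t+1}\ne a_{1,t}]+\sum_{t\ \mathrm{work}}\mathbb 1[a_{j,t}\ne\mu_j^{s(t)}],\tag{4}
$$

where $s(t)$ is the position of round $t$. Put $F_1=0$. The count $F_j$ depends only on the actions of players 1 and $j$. Under the rule, $\mathbb E F_j=h\varepsilon$ for every opponent and every order.

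**Lemma.** *Fix a round $t$ of a block, and pure strategies of the opponents that follow the rule in all later rounds of the block. Let $E$ be the event that opponent $j$ breaks the rule in round $t$. Modify his strategy so that he follows the rule from round $t$ on, and mark the resulting quantities by primes. Use the same coins and flips in both plays. Then:*

*(i) $\mathbf a'=\mathbf a$ outside $E$, and on $E$ only the actions of $j$ differ;*

*(ii) $\mathbb E[F_j-F_j']\ge(\varphi-\varepsilon)\Pr(E)$.*

*Proof.* The actions of player 1 in the block are unchanged, and so are those of the other opponents through round $t$. Afterwards these opponents follow the rule, which uses only their own actions and their reports of player 1. This proves (i).

In Eq. (4), only the term for $j$'s action in round $t$ can change. Earlier terms are identical. Later copying terms depend only on errors in his reports of player 1, and later work terms vanish in both plays. If $t=1$ or $t$ is a work round, then $F_j-F_j'=1$ on $E$.

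Suppose that $t$ is a copying round. On $E$, the difference $F_j-F_j'$ is $+1$ if his report of $a_{1,t-1}$ is correct, and $-1$ otherwise. Condition on the order, on the whole history before round $t-1$, on the opponents' actions in round $t-1$, and on his reports of those actions. None of these depends on her coin in round $t-1$, so each value of $a_{1,t-1}$ still has probability at least $\varphi$.

Now condition also on his report of $a_{1,t-1}$. This determines whether $E$ occurs. By Bayes' rule, the probability that the report is correct exceeds the probability that it is wrong by at least

$$
\frac{\varphi(1-\varepsilon)-(1-\varphi)\varepsilon}{\varphi(1-\varepsilon)+(1-\varphi)\varepsilon}\ge\varphi-\varepsilon .
$$

This proves (ii). ∎

### Step 4. Estimating what happened

Write a function $f(\mathbf a)$ as a multilinear polynomial. Replace each opponent's action by $(y-\varepsilon)/(1-2\varepsilon)$, where $y$ is player 1's report of that action, and call the result $\hat f$.

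Her reports in a block influence no action in that block. Hence their flips remain independent when we condition on the earlier history, her coins for the block, the opponents' reports in the block, and $\mathbf a$. We abbreviate this conditioning as "given $\mathbf a$". For arbitrary strategies of the opponents,

$$
\mathbb E[\hat f\mid\mathbf a]=f(\mathbf a).\tag{5}
$$

The map $f\mapsto\hat f$ is linear. If $f$ depends on at most $\nu$ entries, then $|\hat f|\le(1-2\varepsilon)^{-\nu}\max|f|$. Applying this to each term of Eq. (4) gives

$$
|\hat F|\le B\ell,\qquad B=2N(1-2\varepsilon)^{-(k+1)}.
$$

We will twice use an elementary fact, which follows by comparing support functions. If the convex hull of some points contains a ball, and each point moves by at most $\alpha$, then the new hull contains the concentric ball whose radius is smaller by $\alpha$.

### Step 5. The strategy of player 1

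Set

$$
\eta=\frac{\gamma}{B},\qquad K=\frac{2\Gamma}{(1-2\varepsilon)^{N}}+5\gamma,\qquad m=p\lceil T^{1/3}\rceil,\qquad R=\frac{K^2m}{\gamma},
$$

$$
m_*=p\lceil R/\gamma\rceil,\qquad W=\frac{5\Gamma m_*}{\varphi-\varepsilon},\qquad L_0=2WBm_*\sum_{j\ge2}|d_j|^{-1}.
$$

The game is divided into $M$ *main blocks* with $m$ work rounds each, one *settlement block* with $m_*$ work rounds, and $L$ final *bonus rounds*. Choose the integers $M$ and $L$ so that the lengths add up to $T$ and $L_0\le L\le L_0+m+h+1$. Then $L=O(m^2)=o(T)$ and $Mm/T\to1$.

Player 1 keeps a private account $z\in\mathbb R^N$ with $|z|\le R$, which records what she owes to each player. Its initial value is chosen in Step 8. We describe the three parts of the game in reverse order.

*Bonus rounds.* She cooperates in each of them with probability

$$
q=\frac12-\frac WL\sum_{j\ge2}\frac{\hat F_j}{d_j},\tag{6}
$$

where $\hat F$ refers to the settlement block. Since $L\ge L_0$, we have $q\in[0,1]$. The rule for the opponents in these rounds is to defect.

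When the rule is followed in the settlement block and in the bonus rounds, the expected total payoff of the bonus rounds is

$$
\Theta=L\big(u(\mathbf 0)+d/2\big)-Wh\varepsilon\Big(\sum_{j\ge2}d_j^{-1}\Big)d .
$$

This vector is $O(m^2)$ and does not depend on $z$.

*Settlement block.* Let $\Psi(b)$ be the expected total payoff of this block under the rule and the order $b$. By the choice of $k$, for large $T$,

$$
|\Psi(b)-m_*\bar u(b)|\le\gamma m_*+O(1)\le2\gamma m_*.
$$

The hull of the vectors $\Psi(b)$ therefore contains the ball of radius $\gamma m_*\ge R$ about $m_*v$. She draws $b$ at random so that $\mathbb E\Psi(b)=m_*v+z$.

*Main blocks.* Define $v^*$ by

$$
Mmv^*+m_*v+\Theta=Tv.\tag{7}
$$

Then $v^*\to v$, so $|v^*-v|\le\gamma$ for large $T$. At the start of a main block she takes $\lambda=z/|z|$, or any unit vector if $z=0$. She selects a plan satisfying Eq. (3) and gives its order. Define

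$$
G(\mathbf a)=\sum_{t\ \mathrm{work}}g^{s(t)}(a_t)-\eta F(\mathbf a)+\xi,\qquad w(\mathbf a)=G(\mathbf a)-\sum_{t\ \mathrm{in\ block}}u(a_t).\tag{8}
$$

The constant vector $\xi$ depends on the plan and is chosen so that $\mathbb EG=mv^*$ under the rule. By (P2) and the choice of $k$, we have $|\xi|\le2\gamma m+O(1)\le3\gamma m$.

At the end of the block she replaces $z$ by $z^+=z+\hat w$ if this vector has norm at most $R$, and by $z^+=0$ otherwise.

### Step 6. The account is honored

In a main block, $\hat w$ is the sum of the $m$ estimates of $g^{s(t)}(a_t)-u(a_t)$ and a remainder. The remainder has norm at most

$$
\eta Bm+|\xi|+O(1)\le5\gamma m.
$$

Hence $|\hat w|\le Km$.

Given $\mathbf a$, the $m$ estimates are independent and bounded, and their means obey Eq. (3). By Hoeffding's inequality, their sum has inner product at most $-6\gamma m$ with $\lambda$, except with probability at most $e^{-\beta m}$, where $\beta>0$ is a constant. Outside this exceptional event, $\lambda\cdot\hat w\le-\gamma m$, and so

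$$
|z+\hat w|^2\le|z|^2-2\gamma m|z|+K^2m^2\le R^2 .
$$

For the last inequality, note that the middle expression is convex in $|z|$ and is at most $R^2$ at both $|z|=0$ and $|z|=R$. Thus a reset is exponentially unlikely, whatever the opponents do. By Eq. (5),

$$
\big|\mathbb E[z^+\mid\mathbf a]-z-w(\mathbf a)\big|\le\zeta,\qquad\zeta=(R+Km)e^{-\beta m}.\tag{9}
$$

Note that $M\zeta\to0$ as $T\to\infty$.

Let $V_i(z)$ be the expected total payoff from the start of a block, when $i$ main blocks remain and all opponents follow the rule from then on. It depends on the past only through $z$, because the rule never refers to earlier blocks. We claim that

$$
\big|V_i(z)-(imv^*+m_*v+\Theta+z)\big|\le i\zeta .\tag{10}
$$

For $i=0$ this holds by construction. Suppose that it holds for $i-1$. Allow arbitrary play in the current block, followed by the rule. By Eqs. (8) and (9), the expected total payoff from this block on, given $\mathbf a$, is within $i\zeta$ of

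$$
G(\mathbf a)+(i-1)mv^*+m_*v+\Theta+z.\tag{11}
$$

Taking expectations under the rule proves Eq. (10).

### Step 7. Elimination

Now number the rounds of the whole game from 1 to $T$. For each opponent, let $\Sigma_t$ be the set of pure strategies that follow the rule in rounds $t,\dots,T$ after every sequence of reports. Thus $\Sigma_{T+1}$ contains all his strategies, and $\Sigma_1$ contains exactly one.

Suppose that all opponents are restricted to $\Sigma_{t+1}$. Take a strategy $\sigma\in\Sigma_{t+1}\setminus\Sigma_t$ of opponent $j$, and let $\sigma'\in\Sigma_t$ agree with it before round $t$. The event $E$ that $\sigma$ breaks the rule in round $t$ has positive probability. We show that $\sigma'$ earns strictly more than $\sigma$ against all remaining strategies of the others.

***Case 1: $t$ is a bonus round.*** Player 1 no longer reacts to anything, and all opponents defect after round $t$. The claim follows from (A1).

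***Case 2: $t$ lies in the settlement block.*** By part (i) of the Lemma, the faults of the other opponents are unchanged. By Eqs. (5) and (6), the expected payoff of $j$ in the bonus rounds rises by $W\,\mathbb E[F_j-F_j']$. The block has at most $2m_*$ rounds, so his payoff in it falls by at most $4\Gamma m_*$, and only on $E$. By part (ii), his gain is at least

$$
\big(W(\varphi-\varepsilon)-4\Gamma m_*\big)\Pr(E)>0.
$$

***Case 3: $t$ lies in a main block.*** Within the block only the actions of $j$ change. In work rounds with $c_j^s=0$, his action either stays the same or changes from 1 to 0. Property (P1) therefore gives

$$
G_j(\mathbf a')-G_j(\mathbf a)\ge\eta(F_j-F_j').
$$

Outside $E$ the arrays coincide, and so do the conditional expected payoffs. On $E$ we apply Eq. (11) to both plays. By part (ii) of the Lemma, his gain is at least

$$
\big(\eta(\varphi-\varepsilon)-2M\zeta\big)\Pr(E),
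$$

which is positive for large $T$.

Backward induction on $t$ proves part (a) of the theorem. The argument holds for every initial account with $|z|\le R$, and hence also for a random one.

### Step 8. Exact pinning

By Eqs. (7) and (10), $V_M(z)$ is within $M\zeta$ of $Tv+z$. The hull of the $2N$ points $\pm Re_i$ contains the ball of radius $R/\sqrt N$ about the origin, and $M\zeta<R/\sqrt N$ for large $T$. Hence $Tv$ is a convex combination of the vectors $V_M(\pm Re_i)$. Player 1 draws her initial account with the corresponding probabilities. This proves part (b). ∎

The opponents need not carry out this reasoning themselves. Suppose that each opponent is drawn from his own population of pure strategies for the $T$-round game. Let these populations follow the replicator dynamics, starting with all strategies present.

The standard argument [21] then applies. Assume that the frequencies outside $\Sigma_{t+1}$ tend to zero. The logarithm of the frequency ratio of $\sigma$ to $\sigma'$ changes at a rate equal to their payoff difference, which by Step 7 is eventually below a negative constant. So the frequencies outside $\Sigma_t$ also tend to zero. By induction the populations converge to the rule, and the payoffs converge to $v$.

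## III. Iterated Public Goods Games

Put $\rho=r/N$ and $n=N-1$, where $1<r<N$. The stage payoff is

$$
u_i(a)=1+\rho\sum_{l=1}^Na_l-a_i .\tag{12}
$$

Assumption (A1) holds because $\rho<1$, and (A2) holds with $d_j=\rho$.

If $x_i$ is the expected fraction of rounds in which player $i$ contributes, the expected payoffs per round are $u(x)$. The linear part of Eq. (12) has eigenvalues $r-1$ and $-1$, so it is invertible. Payoffs therefore determine contribution rates, and the interior of $U$ is the image of $(0,1)^N$.

### A. Pinning Strategies

By the theorem, in a sufficiently long game player 1 can impose every vector of contribution rates $x\in(0,1)^N$ that satisfies

$$
x_j<\frac rN\sum_{l=1}^Nx_l\qquad(j=2,\dots,N).\tag{13}
$$

Conversely, an opponent secures payoff 1 by always defecting. The weak form of Eq. (13) therefore holds in every Nash equilibrium against every strategy of player 1.

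Equal rates $x_1=\dots=x_N$ always satisfy Eq. (13). She can thus pin the opponents' total payoff anywhere in the open interval

$$
N-1<\sum_{j\ge2}v_j<r(N-1).
$$

Even without noise, ZD strategies cover this interval only for $r\le N/(N-1)$, and pin nothing for $r>N/(N-2)$ [2]. Here she also sets the payoff of each opponent separately, as well as her own.

In summary, against selfish opponents in a long finite game, the attainable region is given by Eq. (13) up to its boundary. It is nonempty for all $N$ and $r$, and it does not depend on the error rate.

### B. Extortion Strategies

Consider first the ZD extortion strategies of Ref. [2], in the infinite game without noise. They enforce $v_1-1=\chi\sum_{j\ge2}(v_j-1)$ with $\chi\ge1/n$. By Eq. (12), this means

$$
x_1=\frac{\rho-\chi(\rho n-1)}{1-\rho+\chi\rho n}\sum_{j\ge2}x_j\le\frac1n\sum_{j\ge2}x_j .
$$

If all other opponents defect, the surplus $v_j-1$ of opponent $j$ is at most $(r/n-1)x_j$. For $r\le N-1$, defection by all opponents is therefore an equilibrium, and in it the extortioner gains nothing.

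Now let player 1 use the theorem, with rate $x$ for every opponent and rate $y$ for herself. The surpluses are

$$
v_1-1=\rho nx-(1-\rho)y,\qquad v_j-1=(\rho n-1)x+\rho y .
$$

***Case 1.*** When $r\ge N/(N-1)$, Eq. (13) holds for all $x,y\in(0,1)$. Letting $x\to1$ and $y\to0$, her surplus approaches $\rho n$, the largest in the stage game. For $r>N/(N-1)$, the ratio of her surplus to an opponent's approaches $r(N-1)/[r(N-1)-N]$. This is the upper bound on the effective extortionate ratio in Ref. [2], now approached with almost full contribution by the opponents.

***Case 2.*** When $r<N/(N-1)$, Eq. (13) requires $y>(1-\rho n)x/\rho$. This can be met because $r>1$ gives $(1-\rho n)/\rho<1$. Let $x\to1$ with $y$ just above this bound. The opponents' surplus tends to zero, and hers tends to $(r-1)/\rho$.

No equilibrium gives her more. Put $X=\sum_{j\ge2}x_j$. Summing the weak form of Eq. (13) yields $x_1\ge X(1-\rho n)/(\rho n)$, and hence

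$$
v_1-1=\rho X-(1-\rho)x_1\le\frac{(r-1)X}{\rho n}\le\frac{r-1}{\rho}.
$$

In summary, the supremum of the surplus that she can obtain from selfish opponents in long finite games is

$$
\min\left\{\frac{r(N-1)}N,\ \frac{N(r-1)}r\right\}.
$$

It increases with both $N$ and $r$. For example, take $N=100$ and $r=3$, far outside the range of ZD pinning. In a sufficiently long game she can make every opponent contribute at rate $0.99$ while she contributes at rate $0.01$, even if $49\%$ of all observations are wrong.

Appendix A shows that for $r>N/(N-2)$ some assumption on the opponents' behavior is necessary. Appendix B shows that in the same range the theorem fails for the infinite game.

## IV. Conclusion and Discussions

We have shown that one committed player can pin all payoffs in a long finite IPGG against any number of selfish opponents, with independent private observation errors of any rate in $(0,1/2)$. Her own contributions serve as a reward only in the final rounds. Before that, each opponent is rewarded and punished mainly through the contributions of the others. In this setting a larger group or a larger multiplication factor does not remove her power, although it may change the length of game that she needs.

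The result has clear limits. Player 1 must know the payoffs and the error rate, and she must be able to commit. She must receive noisy reports about individuals, whereas the strategies of Ref. [2] use only the number of cooperators. The required length depends on the game, the error rate and the target, and we have not tried to make it small. The incentives in the main blocks are strict but weak, so the convergence of adaptive opponents may be slow.

Several questions remain. Our estimates use the independence of her errors from those of the opponents, and we do not know whether the theorem survives arbitrary correlations. Can she succeed when every player sees only a private, noisy count? How many rounds are really necessary? The last question matters most for any attempt to test such control in the laboratory.

## Appendix A: Opponents who are not selfish

If all opponents always defect, each earns at most $1+\rho$ per round, whatever player 1 does. If they always cooperate, each earns at least $\rho n$. We have $\rho n>1+\rho$ exactly when $r(N-2)>N$. In this range no strategy, with any memory or horizon, pins their total payoff against arbitrary behavior.

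## Appendix B: Collusion when there is no last round

Consider the infinite game with long-run average payoffs and the same observation errors. Let $r>N/(N-2)$, and fix any $\pi$ in the nondegenerate interval $[\rho,\rho n-1]$. We construct strategies of the opponents that form a Nash equilibrium against every strategy of player 1 and give each opponent $1+\pi$.

For $x\in[0,1]^N$ and an opponent $l$, define

$$
f_l(x)=\frac{\pi+(1-\rho)\sum_{i\ne1,l}x_i-\rho x_1}{n-2+\rho}.
$$

The bounds on $\pi$ give $0\le f_l\le1$.

Divide time into periods of lengths $1,2,3,\dots$. In the first period the opponents defect. After period $k$, opponent $l$ estimates the other players' contribution frequencies in that period from his own reports, as in Step 4. He applies $f_l$ to these estimates and truncates the result to $[0,1]$. He then contributes with this probability in each round of the next period.

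Whatever the players do, the estimation errors are averages of bounded martingale differences, so their expected size is $O(k^{-1/2})$. Let $\bar x$ be the vector of expected contribution frequencies over the first $t$ rounds. Summing over periods shows that every opponent $l$ who uses this strategy satisfies

$$
\bar x_l=f_l(\bar x)+o(1)\qquad(t\to\infty).
$$

Now allow player 1 and one opponent $j$ to behave arbitrarily. Sum this relation over the other $n-1$ opponents, and put $X=\sum_{l\ne1,j}\bar x_l$. We get

$$
(n-2+\rho)X=(n-1)\big[\pi+(1-\rho)\bar x_j-\rho\bar x_1\big]+(1-\rho)(n-2)X+o(1),
$$

which simplifies to

$$
\rho(X+\bar x_j+\bar x_1)-\bar x_j=\pi+o(1).
$$

Opponent $j$ therefore earns $1+\pi$ whatever he and player 1 do, so the strategies form an equilibrium. Since $\pi$ ranges over an interval, no strategy of player 1 pins the opponents' total payoff across all equilibria of the infinite game.
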